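\documentclass{IEEEtran}
\onecolumn
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Exponentially Large Stability Exponents for the Forward-Reverse Brascamp-Lieb Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that Gaussian optimality in the forward-reverse Brascamp-Lieb inequality has no quantitative form with a universal exponent. For each $k\ge3$ we construct an instance on $\R^{8k}$, with one-dimensional functions and all coefficients equal to one, whose extremizer is Gaussian and unique up to translation and dilation. Its sharp stability exponent is exactly $2^k$: a deficit $\delta$ forces $L^1$ distance $O_k(\delta^{1/2^k})$ from the extremizers, and allows distance of this order from every Gaussian. For the forward inequality the corresponding exponent is known to be two. We also prove that, for any Gaussian-extremisable instance in dimension $N$, the exponent is at most $4^N$ on compact families of centered Gaussian functions. Finally, an example on $\R^4$ shows that the subspace dimensions which decide finiteness of the forward-reverse constant do not decide whether it is attained.
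\end{abstract}

\section{Introduction}
The forward-reverse Brascamp-Lieb inequality of Liu, Courtade, Cuff and Verd\'u \cite{LCCV} has the Brascamp-Lieb inequality \cite{BL,Lieb} and Barthe's inequality \cite{Barthe} as its two extreme cases. Like them, it has a best constant that can be computed from Gaussians. We begin by recalling the Euclidean form.

\begin{thm}[{\cite{LCCV18}, \cite[Theorem~1.3]{CL}}]\label{thm_sat}
Let $E=E_1\oplus\dots\oplus E_l$ and $E^1,\dots,E^m$ be Euclidean spaces, let $B_j\colon E\to E^j$ be linear, and let $b_i,c_j>0$. Consider the smallest $d$ for which all nonnegative measurable functions with
\begin{align}\label{e_hyp}
\prod_{i=1}^l g_i^{b_i}(x_i)\le\prod_{j=1}^m f_j^{c_j}(B_jx),\quad\forall x\in E,
\end{align}
satisfy
\begin{align}\label{e_frbl}
\prod_{i=1}^l\Big(\int g_i\Big)^{b_i}\le e^d\prod_{j=1}^m\Big(\int f_j\Big)^{c_j}.
\end{align}
This constant is unchanged if only centered Gaussian functions are considered.
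\end{thm}

The forward inequality is the case $l=1$, and the reverse inequality is the case $m=1$. The entropic formulation of \eqref{e_frbl} is
\begin{align}\label{e_ent}
\sum_i b_ih(X_i)\le\sup_{P_X}\sum_j c_jh(B_jX)+d,
\end{align}
where $P_X$ ranges over the couplings of the given marginals. For a version regularized by Gaussian noise and Gaussian reference measures, the doubling trick shows that Gaussian marginals are optimal \cite[Theorem~17]{LCCV}. Later developments include a finiteness criterion \cite{CL}, entropy comparisons \cite{AC}, and applications to convex geometry \cite{MNT}.

It is natural to ask for a quantitative improvement: if the deficit in \eqref{e_frbl} is $\delta$, must the functions be within $C\delta^{1/\alpha}$ of an extremizer? We call the least such $\alpha$ the \emph{stability exponent}. For the classical special cases the known answers agree.
\begin{itemize}
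\item Following work of Bennett and Christ \cite{BC}, Ammari \cite{Ammari} proved that the deficit of every extremisable forward inequality controls the squared Hellinger distance to the extremizers, and hence the squared $L^1$ distance.
\item Ammari and Figalli \cite{AF} proved that whenever the extremizing sequences of a forward inequality approach the Gaussians, they do so at rate $\sqrt\delta$.
\item On the reverse side, Figalli, van Hintum and Tiba \cite{FHT} proved that the Pr\'ekopa-Leindler inequality has exponent two in $L^1$.
\end{itemize}

In this paper we show that no such theorem holds for the common generalization, whatever fixed exponent is put in place of two. For every $k\ge3$, the number $2^k$ is the exact stability exponent of a forward-reverse inequality on $\R^{8k}$. The examples have none of the usual defects. They are simple and geometric in the sense of \cite{CL}, and their extremizers form a single orbit of Gaussians. The near-extremizers are smooth and uniformly log-concave. We know of no earlier forward-reverse example with an $L^1$ exponent above two.

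The idea is to join several Pr\'ekopa-Leindler inequalities through directions in which their optimal couplings have zero variance. This leaves the best constant unchanged, but imposes a linear matrix inequality on the curvatures of the extremizers. We choose the matrix inequality so that it runs the classical arithmetic-harmonic mean iteration, which squares the error at each step. Repeated squaring as a source of poor error bounds is borrowed from semidefinite programming, where it appears in Sturm's example \cite{Sturm}. What is new is its realization inside \eqref{e_frbl}, and the determination of the resulting exponent over all densities.

Section~\ref{sec_con} states the main theorem and gives the construction. Section~\ref{sec_low} proves the lower bound on the exponent, and transfers it to \eqref{e_ent} and to the regularized problem of \cite{LCCV} with small noise. Section~\ref{sec_up} proves the matching upper bound, using \cite{FHT}. Section~\ref{sec_gauss} shows that, on compact families of centered Gaussian functions, no Gaussian-extremisable instance has a more than exponentially large exponent. Section~\ref{sec_ext} is prompted by the closing discussion of \cite{LCCV}, which concerns criteria for extremisability in terms of subspaces. We show that the criterion of Bennett, Carbery, Christ and Tao \cite{BCCT} does not extend to the forward-reverse inequality.

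\section{A Family of Forward-Reverse Inequalities}\label{sec_con}
Except in Section~\ref{sec_gauss}, we take $l=m=N$, $E_i=E^j=\R$ and $b_i=c_j=1$. An instance is then a matrix $B\in\R^{N\times N}$ with rows $B_j$. Logarithms are natural.

\begin{defn}
A tuple $(g,f)=(g_1,\dots,g_N,f_1,\dots,f_N)$ of Borel probability densities on $\R$ is \emph{$\delta$-admissible} if
\begin{align}\label{e_adm}
\prod_i g_i(x_i)\le e^{\delta}\prod_j f_j((Bx)_j),\quad\forall x\in\R^N.
\end{align}
\end{defn}
By normalization, \eqref{e_frbl} with $d=0$ says that \eqref{e_adm} forces $\delta\ge0$. When this is sharp, the least $\delta$ in \eqref{e_adm} is the deficit, and the extremizers are the $0$-admissible tuples. Condition \eqref{e_adm} is preserved by a common dilation, and by translating $g_i$ by $z_i$ and $f_j$ by $(Bz)_j$ for any $z\in\R^N$. Let $\Gamma(z,\sigma)$ be the tuple
\[
g_i=\mathcal N(z_i,\sigma^2),\qquad f_j=\mathcal N((Bz)_j,\sigma^2).
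\]
We write $\dist(g,f)$ for the infimum, over $z$ and $\sigma>0$, of the largest $L^1$ distance between corresponding entries of $(g,f)$ and $\Gamma(z,\sigma)$.

\begin{thm}\label{thm_main}
For each $k\ge3$ there is a partial isometry $B\in\R^{8k\times8k}$ with the following properties.
\begin{enumerate}
\item The best constant in \eqref{e_frbl} is $d=0$. Every $\Gamma(z,\sigma)$ is an extremizer, and every extremizer agrees almost everywhere with one of these.
\item There is $C_k<\infty$ such that every $\delta$-admissible tuple satisfies $\dist(g,f)\le C_k\,\delta^{1/2^k}$.
\item For every $\eps\in(0,\frac12]$ there is an $8\eps^{2^k}$-admissible tuple in which some $g_i$ and some $f_j$ have $L^1$ distance at least $\eps/600$ from every Gaussian density. All its entries have the form $e^{-\phi}$ with $\phi$ smooth, even, and $\frac13\le\phi''\le3$.
\end{enumerate}
\end{thm}

\subsection{The Construction}
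Divide the $N=8k$ indices into $2k$ \emph{cells} of four indices each, labelled
\[
0,\quad 1^+,1^-,\quad\dots,\quad(k-1)^+,(k-1)^-,\quad k.
\]
Both $k^+$ and $k^-$ denote the cell $k$, and $a(i)$ is the cell containing $i$. Divide each cell into two \emph{ports}, a port $p$ being a pair of indices $p+$ and $p-$. Given a matrix $M$ indexed by ports, define $y=Bx$ by
\begin{align}\label{e_B}
t_a=\frac14\sum_{i\in a}x_i,\qquad u_p=\frac{x_{p+}-x_{p-}}2,\qquad v=Mu,\qquad y_{p\pm}=t_a\pm v_p\quad(p\subset a).
\end{align}
The matrix $M$ is assembled from \emph{links} $S\to S'$ between disjoint sets of cells. A link occupies one column of $M$ in each cell of $S$ and one row in each cell of $S'$. All entries of this submatrix equal $(|S||S'|)^{-1/2}$. Different links occupy different rows and different columns, and the other entries of $M$ are zero. The links are
\begin{align}
&\{1^+\}\to\{0\}, && \{0\}\to\{1^-\},\label{e_l0}\\
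&\{(s+1)^+\}\to\{s^+,s^-\}, && \{s^+,s^-\}\to\{(s+1)^-\},\qquad 1\le s<k.\label{e_ls}
\end{align}
Each cell is a source at most twice and a target at most twice, so there are enough ports. Cell $k$ uses one column and one row. The links contain the following cycle through all cells:
\begin{align}\label{e_cycle}
k\to(k-1)^+\to\dots\to1^+\to0\to1^-\to\dots\to(k-1)^-\to k.
\end{align}
In suitable orthonormal coordinates, $B$ is the direct sum of the identity on the vectors that are constant on cells, the matrix $M$, and zero. Each link has rank one and norm one. Hence $B$ is a partial isometry, and $|Bx|\le|x|$ shows that $\Gamma(z,\sigma)$ is $0$-admissible.

\begin{rem}
The instance is simple \cite[Definition~1.26]{CL}: no nonempty proper set of columns is nonzero in exactly as many rows as it has elements. Indeed, each column is nonzero in all four rows of its own cell. Such a set would therefore be a union of cells closed under the links, which \eqref{e_cycle} excludes. The instance is also geometric \cite[Definition~1.21]{CL}, with the covariance matrix that has an all-ones block on each cell and zeros elsewhere.
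\end{rem}

\subsection{The Best Constant}
We use the monotone transport argument familiar from the Pr\'ekopa-Leindler inequality and from \cite{Barthe}, with an independent parameter in each cell. For measures, $\|\cdot\|_1$ denotes the total variation norm.

\begin{lem}\label{lem_F}
\begin{enumerate}
\item Let $T\colon(0,1)\to\R$ be increasing, let $W$ be uniform on $(0,1)$, and let $\pi$ be the law of $T(W)$. Let $Z$ be independent of $W$ and let $f$ be a probability density. Then $F:=f(T(W)+Z)T'(W)$ satisfies
\[
\E F\le1,\qquad \E\|f(\cdot+Z)-\pi\|_1\le2\,\E|F-1|.
\]
\item If $F_1,\dots,F_N\ge0$ have means at most one and $\prod_jF_j\ge e^{-\delta}$ almost surely, then $\delta\ge0$ and $\E|F_j-1|\le2\sqrt\delta$ for every $j$.
\end{enumerate}
\end{lem}
\begin{proof}
1) Since $T$ is increasing, $\int_0^1\varphi(T)T'\le\int_\R\varphi$ for Borel $\varphi\ge0$. Thus, for every Borel set $A$,
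\[
\int_Af(t+Z)\dd t\ge\E[F\,1_A(T(W))\mid Z]\ge\pi(A)-\E[|F-1|\mid Z].
\]
Both claims follow.

2) We have $\sum_j(\sqrt{F_j}-1)^2\le\sum_j(F_j-1-\log F_j)\le\sum_j(F_j-1)+\delta$. Take expectations, and use the Cauchy-Schwarz inequality with $\E(\sqrt{F_j}+1)^2\le4$.
\end{proof}

\begin{prop}\label{prop_const}
For the matrix \eqref{e_B}, every $\delta$-admissible tuple has $\delta\ge0$.
\end{prop}
\begin{proof}
Let $T_i$ be the quantile function of $g_i$, so that $g_i(T_i)T_i'=1$ almost everywhere. Put $T_a:=\frac14\sum_{i\in a}T_i$. The arithmetic-geometric mean inequality gives
\begin{align}\label{e_amgm}
(T_a')^4\prod_{i\in a}g_i(T_i)\ge1\quad\text{a.e.}
\end{align}
Take independent uniform variables $W_a$ and set $X_i:=T_i(W_{a(i)})$. No link joins a cell to itself. So for $j\in a$ we have $(BX)_j=T_a(W_a)+Z_j$, where $Z_j$ depends only on the other cells. Define
\begin{align}\label{e_Fj}
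F_j:=f_j(T_a(W_a)+Z_j)\,T_a'(W_a).
\end{align}
By \eqref{e_adm} and \eqref{e_amgm}, $\prod_jF_j\ge e^{-\delta}$ almost surely. Now apply Lemma~\ref{lem_F}.
\end{proof}

\section{Lower Bound on the Stability Exponent}\label{sec_low}
In this section we prove Part~3 of Theorem~\ref{thm_main}, and then pass to the entropic formulation.

\subsection{Functional Formulation}
For $\eps\in(0,1)$ and $s\ge1$ put
\[
\eps_s:=\eps^{2^{s-1}},\qquad\lambda_s^\pm:=\Big(\frac{1+\eps_s}{1-\eps_s}\Big)^{\pm1}.
\]
Then $\lambda_{s+1}^+$ is the arithmetic mean of $\lambda_s^+$ and $\lambda_s^-$, and $\lambda_{s+1}^-$ is their harmonic mean.

\begin{prop}\label{prop_low}
Suppose that $\eps_k\le\frac12$. Let $\rho=e^{-\phi}$ be any probability density with $\phi\in C^2(\R)$ and $\lambda_1^-\le\phi''\le\lambda_1^+$. There is an $8\eps^{2^k}$-admissible tuple whose entries in cell $0$ equal $\rho$, and whose other entries are centered Gaussians with variances in $[\lambda_1^-,\lambda_1^+]$.
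\end{prop}
\begin{proof}
For $1\le s<k$, let all eight entries in cell $s^\pm$ be $\mathcal N(0,1/\lambda_s^\pm)$. For cell $k$ put $\xi:=1-\lambda_k^-=2\eps_k/(1+\eps_k)$. Give $g_i$ variance $1-\xi$ on the port whose column is used, and $1+\xi$ on the other port. Give $f_j$ variance $1/(1-\xi)$ on the port whose row is used, and $1/(1+\xi)$ on the other port.

In the notation of \eqref{e_B}, let $\ell_a:=\sum_{i\in a}[\log f_i(y_i)-\log g_i(x_i)]$. If all entries of a cell equal $e^{-\psi}$ with $0<\underline\lambda\le\psi''\le\overline\lambda$, then
\[
\sum_{i\in a}\psi(x_i)\ge4\psi(t_a)+\underline\lambda\sum_{p\subset a}u_p^2,\qquad
\sum_{j\in a}\psi(y_j)\le4\psi(t_a)+\overline\lambda\sum_{p\subset a}v_p^2.
\]
Therefore
\begin{align}\label{e_cell}
\ell_a\ge\sum_{p\subset a}\big(\underline\lambda\,u_p^2-\overline\lambda\,v_p^2\big).
\end{align}
In cell $k$, let $w$ be the average of $x$ over the port whose column is used, and $w'$ its average over the other port. Let $u$ and $v$ refer to the used column and row. Since $w^2/(1-\xi)+w'^2/(1+\xi)\ge(w+w')^2/2=2t_k^2$, we obtain
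\begin{align}\label{e_top}
\ell_k\ge2\log(1-\xi^2)+\lambda_k^+u^2-\lambda_k^-v^2.
\end{align}
Add \eqref{e_cell} and \eqref{e_top} over the cells. Unused rows have $v_p=0$, and unused columns contribute nonnegative terms. Each link also contributes a nonnegative amount:
\begin{itemize}
\item the links \eqref{e_l0} contribute $\lambda_1^\pm(u^2-v^2)=0$;
\item the first link in \eqref{e_ls} contributes $\lambda_{s+1}^+u^2-(\lambda_s^++\lambda_s^-)u^2/2=0$;
\item the second contributes $\lambda_s^+u^2+\lambda_s^-u'^2-\lambda_{s+1}^-(u+u')^2/2$, which is nonnegative by the Cauchy-Schwarz inequality.
\end{itemize}
Hence \eqref{e_adm} holds with
\[
\delta=-2\log(1-\xi^2)\le\frac{2\xi^2}{1-\xi^2}=\frac{8\eps_k^2}{(1-\eps_k)(1+3\eps_k)}\le8\eps^{2^k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}, Part 3]
Take $\rho(t)\propto e^{-t^2/2}(1+\kappa\cos t)$ with $\kappa=\eps/3$. Then $|\phi''-1|\le\kappa(1+\kappa)/(1-\kappa)^2\le\eps$, so Proposition~\ref{prop_low} applies, and $[\lambda_1^-,\lambda_1^+]\subseteq[\frac13,3]$. The characteristic function of $\rho$ is
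\[
\hat\rho(s)=e^{-s^2/2}\big(1+\beta(\cosh s-1)\big),\qquad\beta=\frac{\kappa}{\sqrt e+\kappa}\in\Big[\frac\eps6,\frac1{10}\Big].
\]
In this range $(1+\beta(\cosh1-1))^4\le1+2.361\beta$, whereas $\cosh2-1\ge2.762$. Thus $\hat\rho(2)-\hat\rho(1)^4\ge0.4e^{-2}\beta\ge\eps/120$. Every Gaussian density $\gamma$ has $|\hat\gamma(2)|=|\hat\gamma(1)|^4$. It follows that $5\|\rho-\gamma\|_1\ge\eps/120$.
\end{proof}

\begin{rem}
Proposition~\ref{prop_low} allows $\eps$ close to one when $k$ is large. So any fixed density $e^{-\phi}$ with $\phi''$ continuous and between two positive constants, however far from Gaussian, occurs in tuples whose deficit is doubly exponentially small in the dimension.
\end{rem}

\subsection{Entropic Formulation and Gaussian Random Transformations}
For marginals of finite entropy and variance, and for $\tau\ge0$, define
\[
\mathcal F_\tau:=\sum_i\Big(h(X_i)-\frac\tau2\E X_i^2\Big)-\sup_{P_X}\sum_jh\big((BX)_j+\sqrt\tau\,G_j\big),
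\]
where the $G_j$ are standard Gaussians independent of $X$. Then $-\mathcal F_0$ is the deficit in \eqref{e_ent}. For $\tau>0$, up to an additive constant, $\mathcal F_\tau$ is the objective of \cite[Theorem~17]{LCCV} with noise variance $\tau$ and reference measures $\nu_i=\mathcal N(0,1/\tau)$.

\begin{cor}
The marginals $g_i$ of Theorem~\ref{thm_main}, Part 3, are within $8\eps^{2^k}+3N\tau$ of the supremum of $\mathcal F_\tau$. Consequently, no bound on the $L^1$ distance to the Gaussians with an exponent below $2^k$ holds at $\tau=0$, or holds with a constant independent of $\tau>0$.
\end{cor}
\begin{proof}
The supremum of $\mathcal F_0$ may be restricted to Gaussian marginals \cite{CL}, \cite[Theorem~7]{AC}. For these, the coupling in Proposition~\ref{prop_const} gives $h((BX)_j)\ge h(T_a(W_a))\ge\frac14\sum_{i\in a}h(X_i)$ for $j\in a$. Hence $\mathcal F_\tau\le\mathcal F_0\le0$ for all marginals. For any coupling of the $g_i$, the nonnegativity of relative entropy and $(-\log f_j)''\le3$ give
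\[
\sum_jh\big((BX)_j+\sqrt\tau G_j\big)\le-\sum_j\E\log f_j((BX)_j)+\tfrac32N\tau\le\sum_ih(X_i)+8\eps^{2^k}+\tfrac32N\tau,
\]
where the last step is \eqref{e_adm}. Finally, $\E X_i^2\le3$.
\end{proof}

\section{The Matching Upper Bound}\label{sec_up}
In this section we finish the proof of Theorem~\ref{thm_main}. Here and in the Appendix, the positive constants $c,C$ and the implied constants depend only on $k$. Since $\dist(g,f)\le2$, we may assume that $\delta$ is small in terms of $k$. We may also assume $\delta>0$, because a $0$-admissible tuple is $\delta$-admissible for every $\delta>0$. Put
\[
\eta:=\sqrt\delta,\qquad\eps:=\delta^{1/2^k}\ge\eta^{1/4},\qquad L:=2^{k+2}.
\]
The following lemma, proved in the Appendix, replaces the entries of each cell by a single log-concave density.

\begin{lem}\label{lem_red}
After a translation and a dilation of a $\delta$-admissible tuple, there are log-concave probability densities $\rho_a=e^{-\phi_a}$ such that $\rho_a(t)\le Ce^{-c|t|}$ on $\R$, $\rho_a\ge c$ on $[-2L,2L]$, and
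\[
r:=\sum_i\big(|g_i-\rho_{a(i)}|+|f_i-\rho_{a(i)}|\big)\quad\text{satisfies}\quad\int r\lesssim\eta.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm_main}, Parts 1 and 2]
The convex functions $\phi_a$ are bounded on $[-2L,2L]$, and hence $C$-Lipschitz on $[-L,L]$. For $|t|\le4$ and $|u|\le L/2$ define
\[
\Delta_a(t,u):=\phi_a(t+u)+\phi_a(t-u)-2\phi_a(t),\qquad D_a(u):=\frac12\int_{-1}^1\Delta_a(t,u)\dd t.
\]
Then $D_a(0)=0$, and $D_a'$ exists and is $C$-Lipschitz.

\emph{1) One inequality for each link.}
Fix a link $S\to S'$ and numbers $(u_a)_{a\in S}$, and put $v=(|S||S'|)^{-1/2}\sum_{a\in S}u_a$. Given $(t_a)$, let $x$ equal $t_a\pm u_a$ on the column ports of the link, and $t_{a(i)}$ at every other index $i$. Then $y=Bx$ equals $t_b\pm v$ on the row ports of the link, and $t_{a(j)}$ at every other index $j$. If all $|t_a|\le4$ and $|u_a|,|v|\le L/2$, then
\begin{align}\label{e_raw}
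\sum_{b\in S'}\Delta_b(t_b,v)-\sum_{a\in S}\Delta_a(t_a,u_a)
=\sum_i\log\frac{\rho_{a(i)}(x_i)}{\rho_{a(i)}(y_i)}
\le\delta+C\sum_i\big(r(x_i)+r(y_i)\big).
\end{align}
Indeed, this follows from \eqref{e_adm} if all the values of $r$ that appear are at most $c/2$. Otherwise it holds because the left side is bounded. Averaging over $(t_a)$ gives
\begin{align}
\sum_{b\in S'}D_b(v)&\le\sum_{a\in S}D_a(u_a)+C\eta,\label{e_avg}\\
\sum_{b\in S'}\Delta_b(t_b,v)&\le\sum_{a\in S}\Delta_a(t_a,u_a)+C\sqrt\eta,\label{e_pt}
\end{align}
where
\begin{itemize}
\item \eqref{e_avg} is the average of \eqref{e_raw} over $[-1,1]^{2k}$;
\item \eqref{e_pt} follows from the average over a cube of side $\sqrt\eta$ containing $(t_a)$, and the Lipschitz bound on $\phi_a$.
\end{itemize}

\emph{2) One square root for each level.}
For $1\le s\le k$ let $\omega_s:=\max_{|u|\le2^{s+1}}|D_{s^+}(u)-D_{s^-}(u)|$, so that $\omega_k=0$. For $s<k$, $|u|\le2^{s+1}$ and $|z|\le1$, apply \eqref{e_avg} to the two links in \eqref{e_ls}:
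\begin{align*}
D_{s^+}(u+z)+D_{s^-}(u-z)&\ge D_{(s+1)^-}(\sqrt2u)-C\eta\\
&\ge D_{(s+1)^+}(\sqrt2u)-\omega_{s+1}-C\eta\\
&\ge D_{s^+}(u)+D_{s^-}(u)-\omega_{s+1}-C\eta.
\end{align*}
By Taylor's formula, $z(D_{s^+}'(u)-D_{s^-}'(u))+Cz^2\ge-\omega_{s+1}-C\eta$. Choose $z=\pm\sqrt{\omega_{s+1}+\eta}$ and integrate from $u=0$ to get $\omega_s\lesssim\sqrt{\omega_{s+1}+\eta}$. Downward induction, which also ensures $|z|\le1$, yields
\begin{align}\label{e_omega}
\omega_s\lesssim\eta^{1/2^{k-s}}\le\eps,\qquad1\le s<k.
\end{align}

\emph{3) Quadratic approximation on $[-4,4]$.}
Let $|t|,|u|\le4$. In \eqref{e_pt}, fix $t_a=t$ in one cell and average the other variables over $[-1,1]$. Up to errors $O(\sqrt\eta)$ we find
\begin{align*}
D_{1^-}(u)&\le\Delta_0(t,u)\le D_{1^+}(u),\\
D_{(s+1)^-}(\sqrt2u)&\le\Delta_{s^\pm}(t,u)+D_{s^\mp}(u)\le D_{(s+1)^+}(\sqrt2u),\qquad1\le s<k,\\
\Delta_k(t,u)&=D_{(k-1)^+}(u/\sqrt2)+D_{(k-1)^-}(u/\sqrt2).
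\end{align*}
By \eqref{e_omega}, each $\Delta_a(t,u)$ is independent of $t$ up to $O(\eps)$. So all third differences of $\phi_a$ in $[-4,4]$ are $O(\eps)$. Whitney's theorem \cite{Whitney} states that a continuous function on a compact interval, with third differences bounded by $\varepsilon$, is uniformly within an absolute constant times $\varepsilon$ of a polynomial of degree at most two. Thus $\phi_a=q_a+O(\eps)$ on $[-4,4]$ for such polynomials $q_a$, whose coefficients are bounded. In particular $D_a(u)=q_a''u^2+O(\eps)$ for $|u|\le3$.

Now \eqref{e_omega} gives $q''_{s^+}=q''_{s^-}+O(\eps)$. Then \eqref{e_avg} with all $u_a=1$ gives $q_b''\le q_a''+O(\eps)$ for every arrow $a\to b$ of \eqref{e_cycle}. After changing the $q_a$ by $O(\eps)$, we may therefore assume that all $q_a''$ equal one number $\lambda$.

\emph{4) Extension to the line.}
Fix a cell $a$, and write $\rho=\rho_a$, $q=q_a$ and $\zeta=\phi_a-q_a$. We use the points $x$ of Step~1 twice. First take a link with $a\in S$ and all $u_b=1$. Then take a link with $a\in S'$ and all $u_b=\sqrt{|S'|/|S|}$, so that $v=1$. In both cases $\sum_{b\in S}u_b^2=|S'|v^2$. For $b\ne a$, Markov's inequality provides $t_b\in[-1,1]$ such that $r\lesssim\eta$ at all coordinates of $x$ and $y$ in cell $b$. By Step~3, the cells other than $a$ contribute to $\prod g_i/\prod f_j$ a factor $e^{\lambda+O(\eps)}$ in the first case and $e^{-\lambda+O(\eps)}$ in the second. Put $\underline\rho:=\max(\rho-r,0)$ and $\overline\rho:=\rho+r$. Then \eqref{e_adm} gives, for every $t\in\R$,
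\begin{align}
\underline\rho(t+1)\,\underline\rho(t-1)\,\underline\rho(t)^2&\le e^{-\lambda+C\eps}\,\overline\rho(t)^4,\label{e_t1}\\
\overline\rho(t+1)\,\overline\rho(t-1)\,\overline\rho(t)^2&\ge e^{-\lambda-C\eps}\,\underline\rho(t)^4.\label{e_t2}
\end{align}

Let $\mathcal G:=\{t\colon\sum_{n\in\mathbb Z}r(t+n)\le\eta^{3/4}\}$. This set has period one, and its complement has measure $O(\eta^{1/4})$ in each unit interval. Let $\mathcal I$ be the component containing $0$ of
\[
\{t\colon|t|\le\eps^{-1/3},\ e^{-q(t)}\ge\eta^{1/2}\}.
\]
It contains any fixed bounded interval once $\delta$ is small. We claim that
\begin{align}\label{e_zeta}
|\zeta(t)|\lesssim\eps(1+t^2),\qquad t\in\mathcal G\cap\mathcal I.
\end{align}
Suppose that $t-1,t,t+1\in\mathcal G\cap\mathcal I$, and that $|\zeta|\le1$ at $t-1$ and $t$. At these two points $r/\rho\lesssim\eta^{1/4}\le\eps$. Moreover,
\[
P:=e^{-\lambda}\rho(t)^2/\rho(t-1)=e^{-q(t+1)-2\zeta(t)+\zeta(t-1)}\ge e^{-3}\eta^{1/2}.
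\]
So \eqref{e_t1} and \eqref{e_t2} give $\rho(t+1)=Pe^{O(\eps)}+O(\eta^{3/4})=Pe^{O(\eps)}$, that is,
\[
\zeta(t+1)-2\zeta(t)+\zeta(t-1)=O(\eps).
\]
The same argument works from right to left. Summing these second differences outward from $[-4,4]$ proves \eqref{e_zeta} by induction. The hypothesis $|\zeta|\le1$ persists because $\eps(1+t^2)\le2\eps^{1/3}$ on $\mathcal I$.

For a large constant $K$, pick $t\in[K,K+1]$ with $\pm t\in\mathcal G\cap\mathcal I$. By \eqref{e_zeta} and the decay of $\rho$,
\[
\lambda t^2=q(t)+q(-t)-2q(0)\ge2cK-C\ge1.
\]
Thus $\lambda\gtrsim1$. Consequently $e^{-q(t)}\le Ce^{-c|t|}$, and $\mathcal I$ is the interval $\{e^{-q}\ge\eta^{1/2}\}$, on which $|q'|\lesssim\sqrt{\log(1/\eta)}$. Within $O(\eta^{1/4})$ of each endpoint lies a point of $\mathcal G\cap\mathcal I$, and there $\rho\lesssim\eta^{1/2}$. Since $\rho$ is unimodal and $\rho(0)\ge c$, the same bound holds outside $\mathcal I$.

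Both $\rho$ and $e^{-q}$ decay exponentially, so both have mass $O(\eta^{1/4})$ outside $\mathcal G\cap\mathcal I$. With \eqref{e_zeta}, this gives $\|\rho-e^{-q}\|_1\lesssim\eps$. Hence each $\rho_a$ is within $O(\eps)$ of $\mathcal N(m_a,1/\lambda)$ for some $m_a$. The vector $z_i:=m_{a(i)}$ satisfies $Bz=z$, and so $\dist(g,f)\lesssim\eps$. This proves Part~2.

In particular, an extremizer has $\dist(g,f)=0$. Gaussian densities that converge in $L^1$ have convergent means and variances, so the extremizer equals some $\Gamma(z,\sigma)$ almost everywhere. Together with Section~\ref{sec_con}, this proves Part~1.
\end{proof}

\section{General Instances with Gaussian Functions}\label{sec_gauss}
We return to the setting of Theorem~\ref{thm_sat}, with $N:=\dim E$. Take $g_i(x)=e^{-x^\top V_ix/2}$ and $f_j(y)=e^{-y^\top U_jy/2}$, where $V=\bigoplus V_i$ and $U=\bigoplus U_j$ are positive definite. Let $A$ be the matrix whose $(j,i)$ block is $\sqrt{c_j/b_i}\,B_j|_{E_i}$. Then \eqref{e_hyp} reads $A^\top UA\preceq V$, and we call such a pair $(V,U)$ \emph{feasible}. Up to an additive constant, twice the deficit is
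\[
J(V,U):=\sum_ib_i\log\det V_i-\sum_jc_j\log\det U_j.
\]

\begin{thm}\label{thm_gauss}
Suppose that $J$ attains a minimum $J_*$ over the feasible pairs, and let $\mathcal E$ be the set of minimizers. For every compact set of feasible positive definite pairs there is $C<\infty$ such that each pair in that set lies within Euclidean distance $C(J(V,U)-J_*)^{1/4^N}$ of $\mathcal E$.
\end{thm}

\begin{rem}
With $\rho=\mathcal N(0,1)$, Proposition~\ref{prop_low} gives feasible pairs with $J-J_*\le16\eps^{2^k}$ at distance of order $\eps$ from $\mathcal E=\{(\lambda I,\lambda I)\colon\lambda>0\}$. So for $N=8k\ge24$, the worst exponent in the sense of Theorem~\ref{thm_gauss} lies between $2^{N/8}$ and $4^N$.
\end{rem}

We use the following error bound twice.
\begin{lem}[Sturm \cite{Sturm}]\label{lem_sturm}
Let $\mathcal A$ be an affine space of real symmetric $N\times N$ matrices whose set $\mathcal A_+$ of positive semidefinite elements is nonempty. On every bounded set of positive semidefinite matrices, $\dist(X,\mathcal A_+)\le C\dist(X,\mathcal A)^{1/2^{N-1}}$ for some $C$.
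\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm_gauss}]
Constants now depend on the instance and the compact set. By a block diagonal change of variables, assume $(I,I)\in\mathcal E$. Then $A^\top A\preceq I$ and $J_*=0$. We may assume that $\delta:=J(V,U)$ is small.

Let $\mathcal K$ be the set of $K\succeq0$ such that $K$ has diagonal blocks $b_iI$ and $AKA^\top$ has diagonal blocks $c_jI$. The constraint is linear and holds strictly at $(2I,I)$. So the KKT conditions at $(I,I)$ provide $K\in\mathcal K$ with $\Tr[K(I-A^\top A)]=0$; compare \cite[Theorem~1.14]{CL}. This trace is constant on $\mathcal K$, so $A^\top AK=K$ throughout $\mathcal K$. Fix $K\in\mathcal K$ of maximal rank. By convexity, its range $\mathcal R$ contains the range of every element of $\mathcal K$. Let $\Pi$ be the projection onto $\mathcal R^\perp$. Note that
\begin{align}\label{e_J}
J(V,U)=\Tr[K\log V]-\Tr[AKA^\top\log U].
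\end{align}

\emph{1) Approximate intertwining.}
We use a resolvent integral, as in stability proofs for the quantum data processing inequality \cite{CV}. For $s>0$,
\[
x^\top V(V+s)^{-1}x=\min_y\{y^\top Vy/s+|x-y|^2\},
\]
with minimizer $y=s(V+s)^{-1}x$. By feasibility and $\|A\|\le1$, this minimum is at least $Q(Ay)$, where $Q(w):=w^\top Uw/s+|Ax-w|^2$. Also $Q(w)\ge\min Q+|w-s(U+s)^{-1}Ax|^2$. Therefore
\[
x^\top V(V+s)^{-1}x-(Ax)^\top U(U+s)^{-1}Ax\ge s^2|\Theta(s)x|^2,\qquad\Theta(s):=A(V+s)^{-1}-(U+s)^{-1}A.
\]
Insert $\log t=\int_0^\infty(\frac t{t+s}-\frac1{1+s})\frac{{\rm d}s}s$ in \eqref{e_J}, and use $|Ax|=|x|$ on $\mathcal R$. This gives $\int_1^2\|\Theta(s)K\|^2\dd s\lesssim\delta$. The matrix polynomial $\det(V+s)\det(U+s)\Theta(s)K$ has bounded degree, so its coefficients are $O(\sqrt\delta)$. Its top coefficient and its value at $s=-{\rm i}$ give
\begin{align}\label{e_int}
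(UA-AV)K=O(\sqrt\delta),\qquad\Theta(-{\rm i})K=O(\sqrt\delta).
\end{align}

\emph{2) Approximate invariance of $\mathcal R$.}
The matrices $\Omega_V:=I+2{\rm i}(V-{\rm i})^{-1}$ and $\Omega_U:=I+2{\rm i}(U-{\rm i})^{-1}$ are unitary and block diagonal. By \eqref{e_int}, $A\Omega_VK=\Omega_UAK+O(\sqrt\delta)$. So the positive semidefinite matrix $K':=\operatorname{Re}(\Omega_VK\Omega_V^*)$ satisfies the linear equations defining $\mathcal K$ up to $O(\sqrt\delta)$. By Lemma~\ref{lem_sturm},
\[
\|\Pi\Omega_VK^{1/2}\|_{\rm HS}^2=\Tr[\Pi K']\lesssim\delta^{1/2^N}.
\]
Thus the block of $(V-{\rm i})^{-1}$ from $\mathcal R$ to $\mathcal R^\perp$ is $O(\xi)$, where $\xi:=\delta^{1/2^{N+1}}$. Deleting this block produces a matrix that preserves the complexification of $\mathcal R$. Its inverse does the same, and equals $V-{\rm i}+O(\xi)$. Hence $\Pi VK=O(\xi)$.

\emph{3) Correction to a minimizer.}
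Let $\mathcal L$ be the linear space of symmetric block diagonal pairs with $\Pi VK=0$ and $(UA-AV)K=0$. A positive definite pair in $\mathcal L$ satisfies $(\log U)AK=A(\log V)K$. It therefore has $J=0$, by \eqref{e_J} and $KA^\top A=K$.

By Steps 1 and 2, our pair is within $O(\xi)$ of $\mathcal L$. So the positive semidefinite matrix $\mathcal S(V,U):=V-A^\top UA$ is within $O(\xi)$ of $\mathcal S(\mathcal L)$. By Lemma~\ref{lem_sturm}, it is within $O(\xi^{1/2^{N-1}})=O(\delta^{1/4^N})$ of a positive semidefinite element of $\mathcal S(\mathcal L)$. Project $(V,U)$ onto $\mathcal L$, and correct the projection with a fixed linear right inverse of $\mathcal S\colon\mathcal L\to\mathcal S(\mathcal L)$. We obtain a pair in $\mathcal L$, at distance $O(\delta^{1/4^N})$, with $\mathcal S\succeq0$. For small $\delta$ it is positive definite, and so it belongs to $\mathcal E$.
\end{proof}

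\section{Extremisability and Subspace Conditions}\label{sec_ext}
A forward inequality with finite constant is extremisable exactly when it splits along each of its critical subspaces \cite[Theorem~7.13]{BCCT}. For the forward-reverse inequality, finiteness is decided by the numbers $\dim(B_jT)$, where $T=\bigoplus T_i$ with $T_i\subseteq E_i$. The same numbers give a sufficient condition for extremisability \cite[Theorem~1.27]{CL}. We show that they cannot give a characterization.

\begin{thm}\label{thm_ext}
For real $\theta\ne0$, consider the instance with one-dimensional functions, unit coefficients, and
\[
B_\theta=\begin{pmatrix}1&\theta&0&0\\\theta&1&0&0\\1&-1&1&1\\-1&1&1&1\end{pmatrix}.
\]
Its best constant is $e^d=\frac14(1+|\theta|)^{-2}$. If $\theta>0$, it is attained by Gaussians. If $\theta<0$, it is attained by no tuple of densities.
\end{thm}
\begin{proof}
Put $\tau=|\theta|$ and $\delta_*=\log(4(1+\tau)^2)$. If $\theta<0$, change the signs of $x_2$ and $y_2$. In both cases we then have
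\[
y_1=x_1+\tau x_2,\quad y_2=\tau x_1+x_2,\quad y_3=x_3+x_4+w,\quad y_4=x_3+x_4-w,
\]
where $w=x_1-x_2$ if $\theta>0$, and $w=x_1+x_2$ if $\theta<0$.

Given a $\delta$-admissible tuple, evaluate the quantile functions $T_1,T_2$ at a uniform variable $W$, and $T_3,T_4$ at an independent uniform variable $W'$. Let $Y$ be the image of the resulting vector, and set
\[
F_1=f_1(Y_1)(T_1'+\tau T_2'),\qquad F_2=f_2(Y_2)(\tau T_1'+T_2'),\qquad F_j=f_j(Y_j)(T_3'+T_4')\quad(j=3,4).
\]
Since $(a+\tau b)(\tau a+b)\ge(1+\tau)^2ab$ and $(a+b)^2\ge4ab$, we have $\prod_jF_j\ge e^{\delta_*-\delta}$. Lemma~\ref{lem_F} gives $\delta\ge\delta_*$.

Next take centered Gaussians with variances $(1,1,\sigma^2,\sigma^2)$ for $g$, and $((1+\tau)^2,(1+\tau)^2,4\sigma^2,4\sigma^2)$ for $f$. They are $\delta_*$-admissible if
\[
\frac{2\tau}{(1+\tau)^2}(x_1-x_2)^2+\frac{(x_3-x_4)^2-w^2}{2\sigma^2}\ge0,\quad\forall x.
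\]
For $\theta>0$ this holds when $\sigma$ is large. For $\theta<0$, reduce the variances of $g_1$ and $g_2$ to $1/(1+\sigma^{-2})$. This adds $(x_1^2+x_2^2)/\sigma^2$ to the left side and makes it nonnegative, at the cost $\delta=\delta_*+\log(1+\sigma^{-2})$. So $\delta_*$ is sharp in both cases.

Finally, suppose that $\theta<0$ and $\delta=\delta_*$. By Lemma~\ref{lem_F}, $F_3=1$ almost surely, and $f_3(\cdot+T_1(W)+T_2(W))$ is almost surely a density of the fixed law of $T_3(W')+T_4(W')$. Since $T_1+T_2$ is strictly increasing, $f_3$ agrees almost everywhere with a nonzero translate of itself. This is impossible for a probability density.
\end{proof}

\begin{rem}
All the matrices $B_\theta$ with $\theta\ne0$ have the same zero pattern, and hence the same numbers $\dim(B_jT)$. Passing to the subspaces generated by the instance does not help. The matrices $B_{\sqrt2}$ and $B_{-\sqrt2}$ are exchanged by the automorphism of $\mathbb Q(\sqrt2)$. So every subspace built from coordinate subspaces by finitely many sums, intersections, orthogonal complements, images and preimages has the same dimension for both. Yet only the first is extremisable.
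\end{rem}

\section{Discussion}
Gaussian optimality and the finiteness criterion pass from the forward inequality to the forward-reverse inequality. Quadratic stability and the subspace criterion for extremisability do not. Both of our examples use directions in which the optimal coupling is degenerate, and a forward inequality has no such directions: when $l=1$, the matrix $K$ of Section~\ref{sec_gauss} is $b_1I$.

Theorem~\ref{thm_gauss} concerns Gaussian functions only. We have proved an upper bound for arbitrary densities just for the instances of Theorem~\ref{thm_main}, and we do not know whether an exponent $2^{O(N)}$ suffices for them in every extremisable instance. The gap between $2^{N/8}$ and $4^N$ also remains. Theorem~\ref{thm_ext} does not address the case raised in \cite{LCCV} of the forward inequality with Gaussian random transformations.

\appendices
\section{Proof of Lemma~\ref{lem_red}}
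We use two known results. The first is the sharp stability of the Pr\'ekopa-Leindler inequality.

\begin{thm}[{\cite[Corollary~1.7 and Remark~1.11]{FHT}}]\label{thm_fht}
Let $\varphi_1,\varphi_2$ be probability densities on $\R$. Suppose that $\varphi_3(\frac{s+t}2)\ge\sqrt{\varphi_1(s)\varphi_2(t)}$ for all $s,t$, and that $\int\varphi_3\le1+\delta\le2$. Then $\varphi_1,\varphi_2,\varphi_3$ are within $L^1$ distance $C\sqrt\delta$ of translates of one log-concave function, where $C$ is absolute.
\end{thm}

The second is standard (see \cite[Section~5]{LV}). A log-concave density with mean zero and variance $\sigma^2$ satisfies, with absolute constants,
\begin{align}\label{e_lc}
\rho(t)\le C\sigma^{-1}e^{-c|t|/\sigma}\quad(t\in\R),\qquad\rho(t)\ge c/\sigma\quad(|t|\le c\sigma).
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem_red}]
We keep the notation of the proof of Proposition~\ref{prop_const}.

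\emph{1) The functions $g_i$.}
Fix a cell $a$ and let $H_a:=\frac14\sum_{j\in a}\E f_j(\cdot+Z_j)$, which has integral one. Replace $(X_i)_{i\in a}$ by arbitrary constants $x_i$ with average $\bar x$. For $j\in a$, the $j$th coordinate of $BX$ becomes $\bar x+Z_j$. For $j\notin a$, the variable \eqref{e_Fj} becomes some $\tilde F_j$, and Lemma~\ref{lem_F} still gives $\E\tilde F_j\le1$. By \eqref{e_adm} and \eqref{e_amgm},
\[
\prod_{i\in a}g_i(x_i)\le e^\delta\prod_{j\in a}f_j(\bar x+Z_j)\prod_{j\notin a}\tilde F_j\quad\text{a.s.}
\]
Take $N$th roots and expectations. H\"older's inequality and the arithmetic-geometric mean inequality yield
\begin{align}\label{e_pl}
\prod_{i\in a}g_i(x_i)^{1/4}\le e^{\delta/4}H_a(\bar x).
\end{align}
Number the indices of the cell from $1$ to $4$. Put $g_{12}(t):=\sup_{x_1+x_2=2t}\sqrt{g_1(x_1)g_2(x_2)}$, and define $g_{34}$ likewise.\footnote{These functions are Lebesgue measurable, because their strict superlevel sets are analytic. To avoid infinite values, first truncate the $g_i$ and $H_a$ in \eqref{e_pl} at a common large height and renormalize the $g_i$. This changes $\delta$, and the $g_i$ in $L^1$, by arbitrarily little.} By the Pr\'ekopa-Leindler inequality their integrals are at least one. By the same inequality and \eqref{e_pl}, the product of the two integrals is at most $e^{\delta/2}$.

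Apply Theorem~\ref{thm_fht} to $(g_1,g_2,g_{12})$, to $(g_3,g_4,g_{34})$, and to the normalized $g_{12},g_{34}$ together with $e^{\delta/4}H_a$. It follows that the four $g_i$ are within $O(\eta)$ of translates of a log-concave density $\rho_a$ with mean zero. Translate the tuple so that $\|g_i-\rho_{a(i)}\|_1\lesssim\eta$ for all $i$. From now on $T_i$, $Z_j$ and $H_a$ refer to the current tuple.

\emph{2) Comparison of scales.}
Let $\sigma_a^2$ be the variance of $\rho_a$, and let $\sigma_j^*:=\max\{\sigma_{a(i)}\colon B_{ji}\ne0\}$. Take independent $X_i'\sim\rho_{a(i)}$. By \eqref{e_lc}, the density of $(BX')_j$ is at most $C/\sigma_j^*$, so $\E f_j((BX')_j)\lesssim1/\sigma_j^*$. With suitable constants, each of the events
\[
f_j((BX')_j)\le C/\sigma_j^*,\qquad\rho_{a(i)}(X_i')\ge c/\sigma_{a(i)},\qquad g_i(X_i')\ge\tfrac12\rho_{a(i)}(X_i')
\]
fails with probability at most $1/(10N)$. This follows from Markov's inequality, Chebyshev's inequality and Step~1, respectively. At a point where all these events occur, \eqref{e_adm} gives $\prod_j\sigma_j^*\lesssim\prod_j\sigma_{a(j)}$. Since $\sigma_j^*\ge\sigma_{a(j)}$ for every $j$, we get $\sigma_j^*\lesssim\sigma_{a(j)}$ for every $j$.

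Thus $\sigma_a\lesssim\sigma_b$ for each arrow $a\to b$ of \eqref{e_cycle}, and all the $\sigma_a$ are comparable. Dilate so that the smallest is a sufficiently large constant multiple of $L$. Then \eqref{e_lc} gives the two bounds on $\rho_a$ in the lemma.

\emph{3) The functions $f_j$.}
Let $\pi_a$ be the law of $T_a(W_a)$. Lemma~\ref{lem_F} gives $\E\|f_j(\cdot+Z_j)-\pi_a\|_1\le4\eta$ for $j\in a$, and hence $\|H_a-\pi_a\|_1\le4\eta$. Taking equal $x_i$ in \eqref{e_pl} gives $e^{\delta/4}H_a\ge\min_{i\in a}g_i$, and hence $\|H_a-\rho_a\|_1\lesssim\eta$. Therefore
\begin{align}\label{e_shift}
\E\|f_j(\cdot+Z_j)-\rho_a\|_1\lesssim\eta.
\end{align}
Let $\Phi_b$ be the distribution function of $\rho_b$. With probability at least $c$, every $W_b$ lies in $[\Phi_b(-1),\Phi_b(1)]$. For $i\in b$, the distribution function of $g_i$ is within $O(\eta)$ of $\Phi_b$, and $\rho_b\ge c$ on $[-2,2]$. On this event we therefore have $T_i(W_b)=\Phi_b^{-1}(W_b)+O(\eta)$ for all $b$ and $i\in b$, and so $Z_j=O(\eta)$.

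By \eqref{e_shift}, there is a number $z=O(\eta)$ with $\|f_j(\cdot+z)-\rho_a\|_1\lesssim\eta$. Since $\rho_a$ is bounded and unimodal, $\|\rho_a(\cdot-z)-\rho_a\|_1\lesssim|z|$. We conclude that $\|f_j-\rho_a\|_1\lesssim\eta$.
\end{proof}

\end{document}
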